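\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\comp}{\operatorname{comp}}

\title{The Curse of Dimensionality for the $p$-Laplace Equation with $p\neq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how many values of the source are needed to compute the mean of the solution of the $p$-Laplace equation on $(0,1)^d$ with zero Dirichlet data, in the worst case over the unit ball of $C^k$. For $p=2$, Monte Carlo sampling reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ values in every dimension. We prove that for every $p\in(1,\infty)\setminus\{2\}$, the optimal number for adaptive randomized algorithms is $\varepsilon^{-\Theta(d/k)}$, provided that $d\geq C$ and $\varepsilon\leq(dk)^{-Ck}$, with all constants depending only on $p$. In the same range, the lower bound also holds for the size of neural networks that approximate the solution in $L^1$, may use the source itself as a neuron, and have weights at most exponential in their size. For $p=2$, such networks of polynomial size exist. The proof uses oscillating sources to make the equation simulate a random network of nonlinear resistors, whose potential cannot be found by local exploration.\\
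\textbf{Key words}: $p$-Laplace equation, monotone elliptic problem, curse of dimensionality, randomized complexity, deep neural network
\end{abstract}

\section{Introduction}
The $p$-Laplace equation is the standard example of a nonlinear monotone elliptic problem \cite{Lindqvist}. On a grid, the cost of solving it to accuracy $\varepsilon$ is a power of $\varepsilon^{-1}$ whose exponent is proportional to the dimension $d$. This is the curse of dimensionality. The hope of avoiding it is a main motivation for neural solvers, such as the deep Ritz method \cite{EYu}, physics informed neural networks \cite{Raissi} and weak adversarial networks \cite{Zang}, which replace the grid by a network and by random sampling points.

Hu, Jin and Wang \cite{HJW} developed an iterative deep Ritz method for weak solutions of high-dimensional monotone problems. The $p$-Laplace equation is their model for the Banach space setting, and they report experiments in ten dimensions, with an added convection term, for $p=1.5$ and $p=2.5$. Their bounds on the width of the network and on the number of sampling points \cite[Theorem 4.2]{HJW}, however, still have exponents that grow with $d$. For the Poisson equation and for several semilinear equations, such exponents are known to be avoidable, see Section \ref{ssec:known}. This raises the question of whether a better method, or a better analysis, can avoid them for the $p$-Laplace equation.

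In this work, we show that the answer is negative for every $p\neq2$, for all methods that access the source through its values. The equation, the domain and the boundary condition are fixed, and the only input is a source in the unit ball of $C^k$. For $d\geq C$ and $\varepsilon\leq(dk)^{-Ck}$, with $C$ depending only on $p$, we prove two results. First, the number of source values that a randomized algorithm needs in order to compute the single number $\int u\,{\rm d}x$ is $\varepsilon^{-\Theta(d/k)}$ (Theorem \ref{thm:comp}). Thus a uniform grid is optimal up to a constant factor in the exponent. Second, there are sources whose solution cannot be approximated in $L^1$ by any network of size $\varepsilon^{-cd/k}$ with weights at most exponential in the size, even if the network contains the source as a neuron and the weights are chosen with full knowledge of the solution (Theorem \ref{thm:net}). Both tasks have polynomial cost for $p=2$, so the linear equation is the only polynomially tractable member of the family. To our knowledge, no superpolynomial lower bound was previously available for either task.

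The proof has three steps. We first construct reversible Markov chains with a hidden sign, which decides the minimizer of the $p$-energy but has an exponentially small effect on what a branching observer of the chain can see. We then turn the chains into sparse random graphs. Last, we realize these graphs inside the cube, using only the source to create insulators (for $p<2$) or conductors (for $p>2$).

Section \ref{sec:pre} gives the formulation and reviews earlier work. Section \ref{sec:constr} describes the construction, Section \ref{sec:main} states the main results, and Section \ref{sec:proof} contains the proofs. The letters $c$ and $C$ denote positive constants that depend only on $p$; without a subscript, they may change from line to line.

\section{Preliminaries}\label{sec:pre}
\subsection{Mathematical formulation}
Let $\Omega=(0,1)^d$, $1<p<\infty$ and $A(H)=|H|^{p-2}H$, where $|\cdot|$ is the Euclidean norm. We denote by $u_f\in W_0^{1,p}(\Omega)$ the weak solution of
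\begin{equation}\label{eqn:pde}
-\nabla\cdot A(\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega.
\end{equation}
Note that $u_{\lambda f}=\lambda^{1/(p-1)}u_f$ for $\lambda>0$. For an integer $k\geq1$, the class of sources is
\[
\mathcal F_{d,k}=\{f\in C^k(\overline\Omega):\|f\|_{C^k}\leq1\},\qquad \|f\|_{C^k}=\max_{|\alpha|\leq k}\|\partial^\alpha f\|_{L^\infty(\Omega)}.
\]
Recovering the whole function $u_f$, or representing it by an ordinary network, inherits the difficulty of approximating an arbitrary member of $\mathcal F_{d,k}$. The next two definitions remove this obstacle, so that they measure the difficulty of the equation itself.

\begin{Definition}\label{def:comp}
A randomized algorithm with $q$ evaluations reads $f$ at no more than $q$ points and returns a number $\widehat I$. Each point, and $\widehat I$, may depend in any measurable way on a random seed and on the values read before. We denote by $\comp_p(\varepsilon,d,k)$ the least $q$ for which some algorithm satisfies $\E|\widehat I-\int_\Omega u_f\,{\rm d}x|\leq\varepsilon$ for all $f\in\mathcal F_{d,k}$.
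\end{Definition}

This is the usual randomized setting of information-based complexity \cite{NW}. All computation other than reading $f$ is free, including the exact minimization of a training loss.

\begin{Definition}\label{def:net}
An $f$-network of size $S$ is a sequence of functions $g_1,\ldots,g_S$ on $\Omega$, with $g_i(x)=x_i$ for $i\leq d$, in which each later $g_i$ equals $\varrho(l_1)$ or $f(l_1,\ldots,l_d)$. Here $\varrho$ is the identity, $\tanh$ or ${\rm ReLU}$, and the $l_j$ are affine functions of $g_1,\ldots,g_{i-1}$ with coefficients in $[-2^S,2^S]$. The argument of $f$ is projected onto $\overline\Omega$. The output is $g_S$.
\end{Definition}

The architecture and the coefficients may depend on $f$ in an arbitrary way.

We shall use the Bregman distance $\Psi(H,\Delta)=\frac1p|H+\Delta|^p-\frac1p|H|^p-A(H)\cdot\Delta$. For $H,\Delta\in\mathbb R^d$,
\begin{equation}\label{eqn:breg}
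\Psi(H,\Delta)\simeq(A(H+\Delta)-A(H))\cdot\Delta\simeq(|H|+|\Delta|)^{p-2}|\Delta|^2,
\end{equation}
where $\simeq$ denotes equivalence up to constants depending only on $p$. The second equivalence is standard \cite{DE}, and the first follows from it by integration along a segment. The dimension plays no role, since $H$ and $\Delta$ lie in a plane. Let $u$ and $\tilde u$ solve \eqref{eqn:pde} with the sources $-\nabla\cdot F$ and $-\nabla\cdot\tilde F$, where $|F|,|\tilde F|\leq R$ and $R\geq1$. Then both gradients have $L^p$ norm at most $R^{1/(p-1)}$. Testing with $u-\tilde u$ and using \eqref{eqn:breg} and H\"older's inequality gives, with $p'=p/(p-1)$,
\begin{equation}\label{eqn:stab}
\|u-\tilde u\|_{L^1}\leq\|\nabla(u-\tilde u)\|_{L^p}\leq CR^{C}\|F-\tilde F\|_{L^{p'}}^{\min\{1,1/(p-1)\}}.
\end{equation}

\subsection{Existing results}\label{ssec:known}
We discuss three groups of results. First, linear problems can be solved by sampling the Green function. Heinrich \cite{Heinrich} studied the resulting randomized complexity, and Grohs and Herrmann \cite{GH} constructed networks of polynomial size for the Poisson equation by composing networks for the data. Definition \ref{def:net} is modeled on constructions of this kind.

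Second, nonlinear Monte Carlo methods have polynomial cost for classes of semilinear elliptic equations \cite{BGJ} and of gradient-dependent semilinear heat equations \cite{RLP}. In these works the principal part is linear. Marwah et al.\ \cite{MLLR} allow a nonlinear principal part, and obtain networks whose size is polynomial in $d$ for fixed $\varepsilon$. They assume Barron-type conditions on the data and two-sided bounds on the Hessian of the Lagrangian, and the latter fail for \eqref{eqn:pde} when $p\neq2$.

Third, the closest lower bounds concern graphs. One coordinate of a well-conditioned Laplacian system can be computed with few queries, whereas this fails for general positive semidefinite systems \cite{AKP}. Lower bounds for local matching algorithms \cite{BRR} and for the classical simulation of adiabatic computation \cite{GHV} use auxiliary edges that mislead an exploring algorithm but hardly affect the answer. We borrow this principle. What is new here is that the misleading edges are suppressed by the $p$-energy, for any $p\neq2$, and that the graph is created by the source of a fixed equation. Several standard tools are credited where they are used.

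\section{Construction of hard sources}\label{sec:constr}
In this section $p\neq2$. The construction depends on integers $m\geq n\geq n_0$, where $n_0$ is large in terms of $p$. We set $N=m^n$. Thus any fixed power $m^C$ is smaller than any fixed power $N^c$, once $n_0$ is large enough.

\subsection{Markov chains with a hidden sign}
Compare steps of size $\ell^{-1}$, taken all the time, with steps of size one, taken with probability $\ell^{-2}$. They move a random walk at the same speed, but their $p$-energies are $\ell^{-p}$ and $\ell^{-2}$. We use the kind with the larger energy to transmit a sign $\sigma\in\{-1,1\}$, and the other kind to hide it. Let
\[
\Lambda=\lceil(2p+15)/|p-2|\rceil,\qquad\ell=m^\Lambda,\qquad c_0=1/(40(\Lambda+3)).
\]
In both cases below we define a finite set $\mathcal T$ of \emph{labels}, a distinguished label $*$, a probability measure $\pi$, a function $\mu:\mathcal T\to\{-1,0,1\}$ called the \emph{mark}, and transition matrices $P_\sigma$. Only $P_\sigma$ depends on $\sigma$. A label is \emph{marked} if its mark is nonzero.

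\medskip\noindent\textit{The case $p<2$.}
Let $\mathcal T$ consist of $*$ and the two paths $\{\pm1\}\times\{0,\ldots,\ell\}$. Let $\pi(*)=1-1/m$, and give every other label the mass $\pi_0=1/(2m(\ell+1))$. Set $\mu(\pm1,0)=\pm1$, and $\mu=0$ elsewhere. The matrix $Q_0$ moves to each neighbor on a path with probability $1/3$ and otherwise stays; it fixes $*$. The matrix $Q_\sigma$ has in addition the moves $(\sigma,\ell)\to*$ and $*\to(\sigma,\ell)$, with probabilities $1/3$ and $\pi_0/(3\pi(*))$, taken from the holding probabilities. We define
\[
P_\sigma(a,b)=(1-\rho)Q_\sigma(a,b)+\rho\pi(b),\qquad\rho=m^4\ell^{-2},
\]
and define $P_0$ from $Q_0$ in the same way.

\medskip\noindent\textit{The case $p>2$.}
Let $\mathcal T=\{-\ell,\ldots,\ell\}^h$, with $h=\lfloor4c_0n\rfloor$ \emph{sites}, and let $*=(0,\ldots,0)$. The measure $\pi$ is the product measure whose factors are proportional to the weights
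\[
\nu(0)=4m^2\ell,\qquad\nu(\pm\ell)=\ell,\qquad\nu(x)=1\quad\text{for }0<|x|<\ell.
\]
Set $\mu(x_1,\ldots,x_h)=\pm1$ if $x_1=\pm\ell$, and $\mu=0$ otherwise. For $i<h$, \emph{bond} $i$ consists of the sites $i$ and $i+1$, and bond $h$ consists of site $h$ alone. In one step of $P_\sigma$ we choose a parity by a fair coin, and each bond whose index has that parity fires independently with probability $\theta=m^{-4}\ell^{-2}$. The firing bonds are disjoint, and the following moves are made independently.
\begin{itemize}
\item A firing bond $i<h$ exchanges $x_i$ and $x_{i+1}$ if one of them is zero, and otherwise does nothing.
\item A firing bond $h$ changes $x_h=\sigma\ell$ to $0$, changes $x_h=0$ to $\sigma\ell$ with probability $1/(4m^2)$, and otherwise does nothing.
\item Every site outside the firing bonds makes a \emph{noise step}: its value $x$ moves to each neighbor in $\{-\ell,\ldots,\ell\}$ with probability $1/(3\nu(x))$, and otherwise stays.
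\end{itemize}

An \emph{exploration of length $s$} builds a forest by adding at most $s$ vertices, one at a time. A new vertex is either a root, with a label drawn from $\pi$, or a child of an existing vertex with label $a$, in which case its label is drawn from $P_\sigma(a,\cdot)$. The explorer sees only the marks, and may use them and a random seed to decide where to add the next vertex. The \emph{advantage} of this or any other procedure is the total variation distance between the laws of its observations for $\sigma=1$ and $\sigma=-1$.

\begin{Proposition}\label{prop:chain}
There are $L\leq m^C$ and $\omega\geq m^{-C}$ such that, with $\eta=\omega L^{1-p}$, the following hold.
\begin{itemize}
\item[{\rm(i)}] $P_\sigma$ is reversible with respect to $\pi$, $\pi(*)\geq1-1/m$, and $\min\pi\geq N^{-1/10}$.
\item[{\rm(ii)}] There are distinct labels $a_0,\ldots,a_L=*$ with $\mu(a_0)=\sigma$ and $\pi(a_{j-1})P_\sigma(a_{j-1},a_j)\geq\omega$ for $1\leq j\leq L$.
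\item[{\rm(iii)}] There is $U_\sigma:\mathcal T\to[-1,1]$, equal to $\mu$ on the marked labels, such that
\[
\sum_{a,b}\pi(a)P_\sigma(a,b)|U_\sigma(a)-U_\sigma(b)|^p\leq m^{-9}\eta.
\]
\item[{\rm(iv)}] Every exploration of length $s\leq N^{c_0}$ has advantage at most $1/m$.
\end{itemize}
\end{Proposition}

\subsection{From Markov chains to graphs}
Let $D$ be the least power of $m$ with $D\geq m^3/\omega$. The kernel $K(a,b)=P_\sigma(a,b)/\pi(b)$ is symmetric, and
\begin{equation}\label{eqn:K}
\sum_bK(a,b)\pi(b)=1,\qquad K\leq N^{1/10},\qquad D\leq N^{1/10}.
\end{equation}
The random graph $\mathbb G_\sigma$ has $N$ vertices $v$, with independent labels $\tau_v\sim\pi$ and marks $\mu_v=\mu(\tau_v)$. Given the labels, each pair $\{v,v'\}$ is an edge independently with probability $DK(\tau_v,\tau_{v'})/N$. For $\zeta\in\mathbb R^N$ let
\[
\mathcal E(\zeta)=\frac1{ND}\sum_{\text{edges }\{v,v'\}}|\zeta_v-\zeta_{v'}|^p,\qquad
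\mathcal S(\zeta)=\frac1N\sum_{\mu_v\neq0}|\zeta_v-\mu_v|^2.
\]
A \emph{mark query} returns one $\mu_v$, and a \emph{pair query} tells whether a given pair is an edge.

\begin{Proposition}\label{prop:graph}
{\rm(i)} With probability at least $1-1/m$, every $\zeta\in[-1,1]^N$ satisfies
\[
\frac1N\sum_v|\zeta_v-\sigma|\leq\frac4m+C\Big(\frac{\mathcal E(\zeta)}\eta\Big)^{1/p}+C\Big(\frac{\mathcal S(\zeta)}\eta\Big)^{1/2}.
\]
{\rm(ii)} If $q\leq N^{c_0/2}$, then every adaptive randomized algorithm with at most $q$ mark queries and $2m^4Nq$ pair queries has advantage at most $C/m$.
\end{Proposition}

\subsection{From graphs to sources}\label{ssec:geom}
Let $m\geq\max\{d,k\}$, and write $x=(x',y)$ with $y=x_d$. Divide $(0,1)^{d-2}$ into $\bar N=m^{d-2}$ equal cubic \emph{cells} $Q_v$, $v\in\{1,\ldots,m\}^{d-2}$. Divide the range of $x_{d-1}$ into $J$ equal \emph{lanes} $I_j$, where $J$ is a power of $m$.

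Pairs of cells are joined one coordinate at a time, as in hypercube routing \cite{VB}. For $e=\{v,v'\}$, with $v$ lexicographically first, let $v^i=(v'_1,\ldots,v'_i,v_{i+1},\ldots,v_{d-2})$. For $1\leq i\leq d-2$, let $R_{e,i}$ be the smallest box containing $Q_{v^{i-1}}$ and $Q_{v^i}$. The cells in these boxes form the \emph{route} of $e$. If each pair has a lane $j(e)$, then two distinct pairs \emph{conflict} when they have the same lane and their routes share a cell.

Suppose we are given marks $\mu_v\in\{-1,0,1\}$ and a set $E'$ of pairs without conflicts. We use parameters $0<t\leq\beta$, $t\leq r\leq1/m$ and $G\geq1$, all integer powers of $m$, which are fixed in Section \ref{ssec:embed}. For a box $X\subset\mathbb R^{d-1}$, let $X^\circ$ be the box obtained by moving every face inwards by $\beta$. Let $b=1-3/m$, and let $y_v=t$ if $\mu_v\neq0$ and $y_v=1/m$ otherwise. With $X_v=(Q_v\times(0,1))^\circ$ and $X_{e,v}=(Q_v\times I_{j(e)})^\circ$, we define
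\begin{itemize}
\item the \emph{body} $B_v=X_v\times(y_v,b)$ of each $v$;
\item the \emph{battery} $X_v\times(0,t)$ of each $v$ with $\mu_v\neq0$;
\item the two \emph{contacts} $X_{e,v}\times(b,b+r)$, $v\in e$, of each $e\in E'$;
\item the \emph{wire} $W_e$ of each $e\in E'$, which is the union of the two legs $X_{e,v}\times(b+r,1-1/m)$, $v\in e$, and the bars $(R_{e,i}\times I_{j(e)})^\circ\times(1-2/m,1-1/m)$, $1\leq i\leq d-2$.
\end{itemize}
For $p>2$, let $\mathcal O$ be the union of the bodies and wires. For $p<2$, let $\mathcal O$ be the part of $\Omega\cap\{y>t\}$ outside the bodies, wires and contacts. Up to null sets, all these sets are unions of cubes of the grid with mesh $\delta=t/(mG)$. On each grid cube in $\mathcal O$, let $u_0$ be $G$ times the distance to the boundary of that cube, and let $u_0=0$ elsewhere. Then $0\leq u_0\leq1/m$, and $|\nabla u_0|=G$ almost everywhere in $\mathcal O$. We set
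\begin{equation}\label{eqn:H}
H=\mu_vt^{-1}e_d\ \text{ on the battery of }v,\qquad H=\nabla u_0\ \text{ elsewhere},\qquad F=A(H).
\end{equation}
By \eqref{eqn:breg}, a moderate perturbation of $u_0$ sees the conductivity $G^{p-2}$ in $\mathcal O$. For large $G$ this makes $\mathcal O$ an insulator if $p<2$, and a conductor if $p>2$. The source $f$ is a smoothed version of $-\nabla\cdot F$.

\begin{Proposition}\label{prop:embed}
Fix $C_1\geq1$, depending only on $p$. Let $J\leq m^{C_1}$, $\epsilon_0=m^{-C_1}$ and $m\geq\max\{d,k,C\}$. To the marks and $E'$ one can assign $f\in C_c^\infty(\Omega)$ and $\zeta\in[-1,1]^{\bar N}$ with the following properties.
\begin{itemize}
\item[{\rm(i)}] $\|f\|_{C^k}\leq m^{Ck}$ and $\|u_f\|_{L^1}\leq1+2/m$. The restriction of $f$ to $Q_v\times I_j\times(0,1)$ has compact support, and depends only on $\mu_v$ and on the pair in $E'$, if any, that has lane $j$ and whose route contains $Q_v$.
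\item[{\rm(ii)}] Let $\mathcal E'(\xi)=(\bar NJ)^{-1}\sum_{\{v,v'\}\in E'}|\xi_v-\xi_{v'}|^p$. If $\xi\in[-1,1]^{\bar N}$ and $\xi_v=\mu_v$ whenever $\mu_v\neq0$, then
\[
\mathcal E'(\zeta)+\frac1{\bar N}\sum_{\mu_v\neq0}|\zeta_v-\mu_v|^2\leq m^7(\mathcal E'(\xi)+\epsilon_0).
\]
\item[{\rm(iii)}] If $g$ equals a constant $\sigma_v\in\{-1,1\}$ on each $Q_v\times(0,1)^2$, then $\|u_f-g\|_{L^1}\leq\bar N^{-1}\sum_v|\zeta_v-\sigma_v|+12/m$.
\end{itemize}
\end{Proposition}
The factor $m^7$ does not depend on $J$, and so it is absorbed by the factor $m^{-9}$ in Proposition \ref{prop:chain}(iii).

\section{Complexity results for the $p$-Laplace equation}\label{sec:main}
The first result concerns the number of evaluations of the source.

\begin{Theorem}\label{thm:comp}
Let $p\in(1,\infty)\setminus\{2\}$. There are $c,C>0$, depending only on $p$, such that the following hold for all $d\geq C$ and $k\geq1$.
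\begin{itemize}
\item[{\rm(i)}] If $0<\varepsilon\leq(dk)^{-Ck}$, then
\[
\varepsilon^{-cd/k}\leq\comp_p(\varepsilon,d,k)\leq\varepsilon^{-Cd/k}.
\]
The upper bound is attained by evaluating $f$ on a uniform grid.
\item[{\rm(ii)}] If $k\leq d$, then for every randomized algorithm with at most $d^{cd}$ evaluations there is $f\in C_c^\infty(\Omega)$ such that
\[
\|f\|_{C^k}\leq d^{Ck},\qquad\|u_f\|_{L^1}\leq1.1,\qquad\E\Big|\widehat I-\int_\Omega u_f\,{\rm d}x\Big|\geq0.9.
\]
\end{itemize}
In contrast, $\comp_2(\varepsilon,d,k)\leq\lceil\varepsilon^{-2}\rceil$ for all $d$, $k$ and $\varepsilon>0$.
\end{Theorem}

Part (i) says that for $p\neq2$ and large $d$, the best convergence order in the number of samples is comparable to $k/d$. Part (ii) says that for polynomially bounded data, $d^{cd}$ samples give hardly any improvement over the answer zero. The second result shows that the difficulty persists when training is free and has complete knowledge of $f$.

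\begin{Theorem}\label{thm:net}
{\rm(i)} Let $p\in(1,\infty)\setminus\{2\}$. There are $c,C>0$, depending only on $p$, such that for all $d\geq C$, $k\geq1$ and $0<\varepsilon\leq(dk)^{-Ck}$ there is $f\in\mathcal F_{d,k}\cap C_c^\infty(\Omega)$ for which every $f$-network with $\|g_S-u_f\|_{L^1}\leq\varepsilon$ has size $S\geq\varepsilon^{-cd/k}$.

{\rm(ii)} Let $p=2$. For all $d$, $k$, $f\in\mathcal F_{d,k}$ and $0<\varepsilon\leq1/2$, there is an $f$-network of size at most $Cd\varepsilon^{-2}\log^2(2/\varepsilon)$ with $\|g_S-u_f\|_{L^1}\leq\varepsilon$.
\end{Theorem}

The statements for $p=2$ are routine Monte Carlo bounds and are included for comparison.

\begin{Remark}\label{rmk:local}
In the proof, an evaluation at $x$ reveals $f$, together with a field $f_1$ such that $f=-\nabla\cdot f_1$, in a neighborhood of $x$. The lower bounds therefore also hold for methods that use derivatives of $f$, or the weak form of the source as in \cite{HJW}. In particular, they apply to the solvers of \cite{EYu,HJW,Raissi,Zang} with any architecture, optimizer and adaptive sampling rule.
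\end{Remark}

\begin{Remark}
These are worst-case statements, and our constants are far too poor to say anything about $d=10$. They do not exclude efficient methods for smaller classes of sources. Theorem \ref{thm:net} treats $f$ as a single neuron, and does not assert that the hard source is itself a small ordinary network.
\end{Remark}

\section{Proofs of Theorems \ref{thm:comp} and \ref{thm:net}}\label{sec:proof}
We prove the three propositions and then combine them. In bounds on an advantage, we may condition on the random seed.

\subsection{Proof of Proposition \ref{prop:chain}}
\begin{proof}[Proof for $p<2$]
Part (i) follows from the definitions. For (ii), take $L=\ell+1$, $a_j=(\sigma,j)$ for $j\leq\ell$, and $\omega=\pi_0/6$, so that $\eta=L^{-p}/(12m)$. For (iii), let $U_\sigma(\pm1,j)=\pm1$ and $U_\sigma(*)=\sigma$. The moves of $Q_\sigma$ preserve $U_\sigma$, so the sum is at most $2^p\rho$. This is at most $m^{-9}\eta$, since $\ell^{2-p}\geq m^{15}$. The proof of (iv) has three steps.

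\medskip\noindent\textit{Step 1. A weighted seminorm.}
Let $\gamma=\sqrt\rho=m^2/\ell$, and define
\[
\phi(\pm1,j)=\frac{\cosh(\gamma(\ell+\frac12-j))}{\cosh(\gamma(\ell+\frac12))},\qquad
\|g\|=\max_{a\neq*}\frac{|g(a)-g(*)|}{\phi(a)}.
\]
Then $\phi=1$ at the marked labels and $\phi(\pm1,\ell)\leq2e^{-m^2}$. On the two paths we have $Q_0\phi\leq\frac13(1+2\cosh\gamma)\phi\leq(1+\rho/2)\phi$. Also $P_0g(a)-P_0g(*)=(1-\rho)(Q_0g(a)-g(*))$. Hence, for $g\geq0$ and $B=1/(\rho\pi_0)$,
\begin{equation}\label{eqn:P0}
\|P_0g\|\leq(1-\tfrac\rho2)\|g\|,\qquad P_0g(*)\geq(1-\tfrac\rho2)g(*),\qquad B^{-1}\max g\leq P_0g\leq\max g.
\end{equation}

\noindent\textit{Step 2. The likelihood of a tree.}
Let $T$ be a rooted tree with prescribed marks, and let $T_1,T_2,\ldots$ be the subtrees at the children of its root, with $T_1$ the largest. Let $g_T(a)$ be the probability of the marks under $P_0$, given the root label $a$. Thus $g_T$ is the product of the functions $P_0g_{T_i}$ and the indicator of the labels having the mark of the root. We claim that
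\begin{equation}\label{eqn:tree}
\alpha(T):=\frac{(1-\rho/2)\|g_T\|}{P_0g_T(*)}\leq B|T|^\kappa,\qquad\kappa=1+\log_2B.
\end{equation}
If the root is marked, then $\|g_T\|\leq\max g_T$ and $\alpha(T)\leq B$. Otherwise, normalize every factor of $g_T$ to equal one at $*$, and write their product as $g=g_1R$. Here $g_1$ is the factor of $T_1$ (for a single vertex, $g_1=1$ and $\alpha(T_1)=0$). By \eqref{eqn:P0}, $g_1\leq B$, and the factor of $T_i$ has seminorm at most $\alpha(T_i)$. The indicator has seminorm one. With $\Sigma=1+\sum_{i\geq2}\alpha(T_i)$, it follows that $1-\Sigma\phi\leq R\leq e^{\Sigma\phi}$ on the two paths.

Where $R\geq1$ we have $0\leq g-g_1\leq g\log R$, and where $R<1$ we have $0\leq g_1-g\leq B(1-R)$. Therefore
\[
\|g\|\leq\alpha(T_1)+\max\{B,\max g\}\,\Sigma.
\]
By \eqref{eqn:P0} again, $\alpha(T)\leq\|g\|\min\{1,B/\max g\}\leq\alpha(T_1)+B\Sigma$. Since $|T|\geq2|T_i|$ for $i\geq2$,
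\[
|T|^\kappa=|T|^{\kappa-1}\Big(1+\sum_i|T_i|\Big)\geq1+|T_1|^\kappa+B\sum_{i\geq2}|T_i|^\kappa,
\]
and \eqref{eqn:tree} follows by induction.

\medskip\noindent\textit{Step 3. Comparison of $P_\sigma$ with $P_0$.}
If $|T|\leq s$, then \eqref{eqn:P0} and \eqref{eqn:tree} give, pointwise,
\[
|P_\sigma g_T-P_0g_T|\leq|g_T(\sigma,\ell)-g_T(*)|\leq2e^{-m^2}\|g_T\|\leq\epsilon P_0g_T,\qquad\epsilon=4e^{-m^2}B^2s^\kappa.
\]
Since $B\leq m^C$ and $s\leq m^m$, we have $2s\epsilon\leq\exp(Cm\log^2m-m^2)\leq1/m$. By induction on $T$, the likelihood under $P_\sigma$ is at least $(1-\epsilon)^{|T|-1}g_T$. For a deterministic explorer, the observations determine a marked forest, and their probability is the product of the $\pi$-averages of the likelihoods of its trees. So each outcome has probability under $P_\sigma$ at least $1-s\epsilon$ times its probability under $P_0$. The advantage is thus at most $2s\epsilon$.
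\end{proof}

For $p>2$, we reveal the random variables only when they are needed. The argument is in the spirit of coupling from the past \cite{PW} and information percolation \cite{LS}.

\begin{proof}[Proof for $p>2$]
Given the firing bonds, a step is a product of reversible moves on disjoint sets of sites. Hence $P_\sigma$ is reversible. The total weight $Z=\sum_x\nu(x)$ is at most $8m^2\ell$, and a site is nonzero with probability at most $m^{-2}$. Since $h\leq m$, we get $\pi(*)\geq1-1/m$ and $\min\pi\geq m^{-(\Lambda+3)h}\geq N^{-1/10}$.

For (ii), let $L=h$. For $j<h$, let $a_j$ have the value $\sigma\ell$ at site $j+1$ and zeros elsewhere, so that $\pi(a_j)\geq1/(16m^2)$. With probability at least $\theta/4$, only bond $j+1$ fires and no other site moves, and then $a_j$ goes to $a_{j+1}$. So we can take $\omega=\theta/(64m^2)$.

For (iii), define
\[
U_\sigma(x_1,\ldots,x_h)=\Phi_{x_1}\circ\cdots\circ\Phi_{x_h}(\sigma),\qquad\Phi_x(u)=\frac x\ell+\Big(1-\frac{|x|}\ell\Big)u.
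\]
Each $\Phi_x$ maps $[-1,1]$ into itself and is $1$-Lipschitz. Moreover, $\Phi_0$ is the identity and $\Phi_{\pm\ell}\equiv\pm1$. So $U_\sigma=\mu$ on the marked labels, and firing bonds do not change $U_\sigma$. A noise step changes it by at most $2/\ell$. The sum in (iii) is thus at most $(2m/\ell)^p$, and this is at most $m^{-9}\eta$ because $\ell^{p-2}\geq m^{2p+15}$. The proof of (iv) again has three steps.

\medskip\noindent\textit{Step 1. Noise maps.}
We realize a noise step as a random map of $\{-\ell,\ldots,\ell\}$. Draw $V$ uniformly from $(0,1)$, move $x$ down if $V<1/(3\nu(x))$, and move it up if $V>1-1/(3\nu(x))$, whenever the move is possible. This map is nondecreasing. The expected passage time from $x$ to $x+1$ equals $3\sum_{x''\leq x}\nu(x'')\leq3Z$, so that from $-\ell$ to $\ell$ is at most $48m^2\ell^2$. Once the lowest trajectory reaches $\ell$, all trajectories agree. Hence a composition of $T_0=96m^2\ell^2$ independent noise maps is constant with probability at least $1/2$.

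\medskip\noindent\textit{Step 2. Evaluation on request.}
Attach to each edge of the forest independent variables: a noise map for each site, a flag for each bond that equals one with probability $\theta$, the parity, and the coin used by bond $h$. A bond fires if its flag is one and its parity is the chosen one. The parities, the coins and the root labels are revealed at once. The noise maps and flags are read by the following procedure.

Whenever the explorer adds a vertex $v$, we issue the \emph{request} $(1,v)$ and process all resulting requests, each only once. To process $(i,v)$, we read the noise maps of site $i$ along the path from $v$ towards its root, until their composition is constant or the root is reached. We call the edges traversed the \emph{window} of the request. On each edge of the window we read the flags of the bonds containing site $i$. If such a flag is one, we request $(j,v')$ for every site $j$ of that bond, where $v'$ is the parent end of the edge.

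For every request $(i,v)$, the value of site $i$ at $v$ is then determined by $\sigma$ and the revealed variables. This follows by induction on the depth of $v$. If no bond containing $i$ fires in the window, the value is given by the composed noise maps. Otherwise, take the firing edge closest to $v$. The values needed at its parent end have been requested, and only noise maps act on site $i$ after that edge. The sign $\sigma$ enters only if a flag of bond $h$ has been read and equals one. Using the same variables for both signs, we see that the advantage is at most the probability of this event.

\medskip\noindent\textit{Step 3. Counting requests.}
Fix $\sigma$. Every decision to read a variable depends only on variables already revealed, so a newly read variable is independent of the past. Let $Y_i\leq s$ be the number of requests for site $i$. Let $R_i$ be the number of noise maps of site $i$ that are read, with $R_{h+1}=0$. Let $X_i$ be the number of flags of bond $i$ that are read and equal one.

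Call a maximal stretch of previously unread edges in a window for site $i$ a \emph{run}. A run starts either at the requested vertex, or at the final vertex of an earlier window for site $i$. Each earlier window accounts for at most one run of the second kind, because the parent edge of its final vertex is then read. So there are at most $2Y_i$ runs. By Step 1, the conditional expected length of a run, given the past, is at most $2T_0$. Consequently,
\[
\E R_i\leq4T_0\E Y_i,\qquad\E X_i\leq\theta\,\E(R_i+R_{i+1}),\qquad Y_i\leq X_{i-1}+X_i\quad(i\geq2).
\]
Put $z_i=\max_{j\geq i}\E Y_j$. Then $\E X_i\leq8\theta T_0z_i$, and $z_i\leq16\theta T_0z_{i-1}\leq z_{i-1}/m$ for $i\geq2$. Thus $\E X_h\leq sm^{-h}\leq1/m$, since $h\geq c_0n+1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:graph}}
Part (i) uses the concentration of cuts under random sampling, cf.\ \cite{Karger}. Part (ii) adapts the familiar comparison of a sparse random graph with a tree \cite{GR,MNS} to pair queries.

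\begin{proof}
(i) Let $V_j$ be the set of vertices with label $a_j$. Since $\pi(a_j)\geq\omega\geq m^{-C}$, Chebyshev's inequality shows that, with probability at least $1-m^C/N$, we have $|V_j|\geq N\pi(a_j)/2$ for all $j$ and $|V_L|\geq(1-2/m)N$. Condition on such labels. Let $E_j$ be the set of edges between $V_{j-1}$ and $V_j$, and let $\lambda_j=\E|E_j|$. Then $\lambda_j\geq ND\omega/4\geq m^3N/4$.

For $X\subset V_{j-1}\cup V_j$, let $i(X)$ be the sum of $\min\{|V\cap X|,|V\setminus X|\}$ over $V\in\{V_{j-1},V_j\}$. If $X$ contains the fractions $\alpha$ and $\alpha'$ of the two sets, the expected number of edges of $E_j$ that leave $X$ is
\[
\lambda_j\big(\alpha(1-\alpha')+\alpha'(1-\alpha)\big)\geq\frac{\lambda_j\,i(X)}{2N}\geq\frac{m^3i(X)}8.
\]
There are at most $4N^i$ sets with $i(X)=i$, and $N\leq e^{m^2}$. If $i(X)=0$, the cut is empty or is all of $E_j$. By Chernoff's bound, with probability at least $1-1/(2m)$, for every $j$ we have $|E_j|\leq2\lambda_j$ and every cut contains at least half of its expected number of edges.

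Let $\bar\zeta_j$ be the mean of $\zeta$ over $V_j$. Integrating the cut bound over the level sets of $\zeta$ gives $\sum_{E_j}|\zeta_v-\zeta_{v'}|\geq\frac12\lambda_j|\bar\zeta_j-\bar\zeta_{j-1}|$. By H\"older's inequality, $\sum_{E_j}|\zeta_v-\zeta_{v'}|^p\geq cND\omega|\bar\zeta_j-\bar\zeta_{j-1}|^p$. Hence
\[
|\bar\zeta_L-\bar\zeta_0|^p\leq L^{p-1}\sum_j|\bar\zeta_j-\bar\zeta_{j-1}|^p\leq C\mathcal E(\zeta)/\eta,\qquad
|\bar\zeta_0-\sigma|^2\leq2\mathcal S(\zeta)/\omega\leq2\mathcal S(\zeta)/\eta.
\]
Since $|\zeta_v-\sigma|=1-\sigma\zeta_v$, the mean of $|\zeta_v-\sigma|$ over $V_L$ equals $|\bar\zeta_L-\sigma|$. The remaining vertices contribute at most $4/m$.

(ii) We may assume that no query is repeated, and that a positive pair query also reveals the marks of both endpoints. A vertex is \emph{exposed} once its mark is revealed. Put $Q=2m^4Nq$ and $s=\lfloor N^{c_0}\rfloor$.

Consider the following ideal experiment. A pair of two exposed vertices is declared a non-edge. Any other pair is declared an edge with probability $D/N$, independently of the past. In that case an unexposed endpoint becomes a child of the other endpoint, which is first made a root if it is also unexposed. A mark query at an unexposed vertex creates a root. Labels are drawn as in an exploration. The final set $V_{\rm ex}$ of exposed vertices satisfies $\E|V_{\rm ex}|\leq q+2QD/N\leq5m^4Dq$, so $|V_{\rm ex}|>s$ has probability at most $1/m$. By Proposition \ref{prop:chain}(iv), the advantage in the ideal experiment is at most $2/m$.

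Fix $\sigma$ and a possible ideal outcome with $|V_{\rm ex}|\leq s$. Let $E_+$ and $E_-$ be the pairs with positive and negative answers, and let $E_-'$ consist of the pairs in $E_-$ not contained in $V_{\rm ex}$. For independent labels $\tau_v\sim\pi$, write $K_e=K(\tau_v,\tau_{v'})$ when $e=\{v,v'\}$, and set
\[
W=\mathbf 1\{\text{the labels have the observed marks}\}\prod_{e\in E_+}DK_e/N.
\]
This depends only on the labels in $V_{\rm ex}$. The ideal probability of the outcome is at most $e^{-D|E_-'|/N}\E W$. Its true probability is $\E[W\prod_{e\in E_-}(1-DK_e/N)]$.

Given the labels in $V_{\rm ex}$, each $K_e$ with $e\in E_-'$ has mean one, by \eqref{eqn:K}. The inequality $1-z\geq e^{-z-z^2}$ on $[0,1/2]$ and Jensen's inequality therefore bound the conditional mean of the product from below by
\[
\exp\big(-D|E_-'|/N-s^2N^{-4/5}-QN^{-8/5}\big)\geq(1-1/m)e^{-D|E_-'|/N}.
\]
So the true probability is at least $1-1/m$ times the ideal one. For each $\sigma$, the two laws are thus within $2/m$ in total variation, and the advantage is at most $6/m$.
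\end{proof}

\subsection{Proof of Proposition \ref{prop:embed}}\label{ssec:embed}
\begin{proof}
Let $\mathcal M\subset(0,1)^{d-1}$ be the set of points within distance $\beta$ of a wall of a cell or of a lane, so that $|\mathcal M|\leq2\beta(dm+J)$. We choose powers of $m$, with exponents bounded in terms of $p$ and $C_1$, in the order listed:
\begin{align*}
p>2:&\quad 2\beta(dm+J)\leq\epsilon_0;\quad r=t\leq\beta\ \text{with}\ t^{p-1}\leq\epsilon_0\beta^p;\quad G^{2-p}\leq t^{p-1};\\
p<2:&\quad r=1/m;\quad t=\beta\ \text{with}\ 2\beta^{2-p}(dm+J)+\beta m^p\leq\epsilon_0;\quad G^{p-2}\leq\epsilon_0t^2.
\end{align*}
In both cases $2\beta(dm+J)\leq1/m$. Thus $\beta+t<1/m$, and each box $X^\circ$ in Section \ref{ssec:geom} retains at least the fraction $1-1/m$ of the volume of $X$. Let $u$ solve \eqref{eqn:pde} with the source $-\nabla\cdot F$ from \eqref{eqn:H}. It minimizes $\int_\Omega\Psi(H,\nabla u-H)$ over $W_0^{1,p}(\Omega)$, and we denote the minimum by $\mathcal B$. Put $w=u-u_0$, write $w_X$ for the mean of $w$ over a set $X$, and define $\zeta_v=w_{B_v}$.

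\medskip\noindent\textit{Step 1. The bound $|w|\leq1$.}
Let $u^+=u_0+\min\{y/t,1\}$. The field $A(\nabla u^+)-F$ vanishes for $y>t$. For $y<t$ it equals $a(x')e_d$ with $a\geq0$. For $\varphi=(u-u^+)_+\in W_0^{1,p}(\Omega)$ we get
\[
\int_\Omega(A(\nabla u^+)-A(\nabla u))\cdot\nabla\varphi\,{\rm d}x=\int a(x')\varphi(x',t)\,{\rm d}x'\geq0.
\]
Strict monotonicity gives $\varphi=0$. In the same way $u\geq u_0-\min\{y/t,1\}$. Hence $|w|\leq1$.

\medskip\noindent\textit{Step 2. An upper bound on $\mathcal B$.}
Let $\xi$ be as in (ii), and let $\xi_e$ be its value at the first endpoint of $e$. Let $\widehat W_e$ be the union of $W_e$ and its two contacts. With distances in the maximum norm, define
\begin{align*}
\psi_0(x)&=\sum_v\xi_v\big(1-\dist(x',X_v)/\beta\big)_+\min\{y/y_v,\,1,\,m(1-y)\},\\
\chi_e(x)&=\big(1-\dist(x,\widehat W_e)/\beta\big)_+\min\{(y-b)_+/r,\,1\},\qquad
\psi=\psi_0+\sum_{e\in E'}\chi_e(\xi_e-\psi_0).
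\end{align*}
There are no conflicts, so the sets $\{\chi_e>0\}$ are disjoint. Hence $\psi$ vanishes on $\partial\Omega$ and $|\nabla\psi|\leq C/t$. It equals $\xi_v$ on $B_v$, $\xi_e$ on $W_e$, and $\mu_vy/t$ on the battery of $v$. The competitor $u_0+\psi$ therefore has zero energy on these sets. On a contact, $H=0$ and $|\nabla\psi|=|\xi_e-\xi_v|/r$, so the contacts contribute at most $Cr^{1-p}\mathcal E'(\xi)$.

Consider the rest of $\Omega$. If $p>2$, then $H=0$ there, and $|\nabla\psi|\leq C/\beta$ except on $\mathcal M\times((0,t)\cup(b,b+t))$. The contribution is at most $C(\beta^{-p}+|\mathcal M|t^{1-p})$. If $p<2$, then by \eqref{eqn:breg} the set $\mathcal O$ contributes at most $CG^{p-2}t^{-2}$. On the part of $\{y<t\}$ outside the batteries, $H=0$, and $|\nabla\psi|\leq m$ unless $x'\in\mathcal M$. This part contributes at most $C(tm^p+|\mathcal M|t^{1-p})$. By the choice of the parameters, in both cases
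\begin{equation}\label{eqn:upper}
\mathcal B\leq Cr^{1-p}(\mathcal E'(\xi)+\epsilon_0).
\end{equation}

\noindent\textit{Step 3. A lower bound on $\mathcal B$.}
Let $\bar p=\min\{p,2\}$. Let $\mathcal C$ be the union of the bodies and wires, and $\mathcal K$ the union of the contacts. On $\mathcal C$ we have $H=0$ if $p<2$, and $|H|=G$ if $p>2$. So \eqref{eqn:breg} gives
\begin{equation}\label{eqn:grad}
\int_{\mathcal K}|\nabla w|^p\leq C\mathcal B,\qquad\int_{\mathcal C}|\nabla w|^{\bar p}\leq Cmr^{p-1}\mathcal B.
\end{equation}
For a box $X\subset\Omega$, averaging in one variable at a time gives
\begin{equation}\label{eqn:poincare}
\int_X|w-w_X|^{\bar p}\leq d^2\int_X|\nabla w|^{\bar p}.
\end{equation}
For $e=\{v,v'\}\in E'$, consider the boxes
\[
Y^-_{e,v}=X_{e,v}\times(b-1/m,b)\subset B_v,\qquad Y_{e,i}=X_{e,v^i}\times(1-2/m,1-1/m)\subset W_e,
\]
for $0\leq i\leq d-2$, and likewise $Y^-_{e,v'}$. Each has volume at least $1/(2m\bar NJ)$. We pass from $B_v$ to $B_{v'}$ through $Y^-_{e,v},Y_{e,0},\ldots,Y_{e,d-2},Y^-_{e,v'}$.

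The pairs of $E'$ containing $v$ have different lanes, so their boxes $Y^-_{e,v}$ are disjoint. Also, $Y_{e,i-1}$ and $Y_{e,i}$ lie in a common bar. By \eqref{eqn:poincare} and $d\leq m$,
\[
\sum_{e\ni v}|w_{Y^-_{e,v}}-\zeta_v|^{\bar p}\leq Cm^3\bar NJ\int_{B_v}|\nabla w|^{\bar p},\qquad
|w_{Y_{e,0}}-w_{Y_{e,d-2}}|^{\bar p}\leq Cm^5\bar NJ\int_{W_e}|\nabla w|^{\bar p}.
\]
Integration along vertical lines gives $|w_{Y_{e,0}}-w_{Y^-_{e,v}}|\leq T_1+T_2$, where $T_1$ comes from the contact and $T_2$ from $Y^-_{e,v}$ and the leg. By H\"older's inequality,
\[
T_1^p\leq2\bar NJr^{p-1}\int_{X_{e,v}\times(b,b+r)}|\nabla w|^p,\qquad
T_2^{\bar p}\leq2\bar NJ\int_{Y^-_{e,v}\cup W_e}|\nabla w|^{\bar p}.
\]
The same holds at $v'$. If $0\leq a\leq\min\{2,T+T'\}$ with $T,T'\geq0$, then $a^p\leq C(T^p+(T')^{\bar p})$. We apply this to $a=|\zeta_v-\zeta_{v'}|$, with the two contact terms in $T$ and all other terms in $T'$. Summing over $E'$ and using \eqref{eqn:grad} gives
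\begin{equation}\label{eqn:lower1}
\mathcal E'(\zeta)\leq Cm^6r^{p-1}\mathcal B.
\end{equation}

Now let $\mu_v\neq0$, and let $\bar w_v\in[-1,1]$ be the mean of the trace of $w$ on $X_v\times\{t\}$. In the battery, replacing $\nabla w$ by $(\partial_yw)e_d$ does not increase the energy, and $\partial_yw$ has mean $\bar w_v/t$. By Jensen's inequality and \eqref{eqn:breg}, the energy in the battery is at least $c\bar N^{-1}t^{1-p}|\bar w_v-\mu_v|^2$. Vertical integration gives $|\bar w_v-\zeta_v|^2\leq C|\bar w_v-\zeta_v|^{\bar p}\leq C\bar N\int_{B_v}|\nabla w|^{\bar p}$. Since $t\leq r$,
\begin{equation}\label{eqn:lower2}
\frac1{\bar N}\sum_{\mu_v\neq0}|\zeta_v-\mu_v|^2\leq Cmr^{p-1}\mathcal B.
\end{equation}
The estimates \eqref{eqn:upper}, \eqref{eqn:lower1} and \eqref{eqn:lower2} prove (ii) for $m\geq C$.

\medskip\noindent\textit{Step 4. Smoothing.}
We have $|F|\leq R=m^C$. Rescale a grid cube to $(0,1)^d$. There, $F$ is locally constant away from the hyperplanes $x_i=x_j$ ($i\neq j$) and $x_i+x_j=1$. Multiply $F$ by the indicator of $(2\lambda,1-2\lambda)^d$, and convolve in each variable with a smooth probability density supported in $[-\lambda,\lambda]$. For this density take the $(k+1)$-fold convolution of a fixed bump, scaled by $\lambda/(k+1)$. Its $j$th derivative then has $L^1$ norm at most $(Ck/\lambda)^j$ for $j\leq k+1$.

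Doing this in every grid cube gives a smooth field $\tilde F$ with $|\tilde F|\leq R$. It vanishes near all grid faces, and equals $F$ outside a set of measure $Cd^2\lambda$. Let $f=-\nabla\cdot\tilde F$. By \eqref{eqn:stab}, a choice $\lambda=m^{-C}$ ensures $\|u_f-u\|_{L^1}\leq1/m$, and so $\|u_f-w\|_{L^1}\leq2/m$. Moreover,
\[
\|f\|_{C^k}\leq dR\big(Ck/(\delta\lambda)\big)^{k+1}\leq m^{Ck}.
\]
On a grid cube in $Q_v\times I_j\times(0,1)$, the field $F$, and hence $\tilde F$, depends only on the data listed in (i). This proves (i).

Finally, $B_v$ fills at least the fraction $1-5/m$ of $Q_v\times(0,1)^2$, and the mean of $|w-\sigma_v|=1-\sigma_vw$ over $B_v$ is $|\zeta_v-\sigma_v|$. This proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}
The next lemma combines the three propositions.

\begin{Lemma}\label{lem:hard}
Let $p\neq2$. There are $c_1,C_2,d_0>0$ such that the following holds for all integers $d\geq d_0$, $m\geq\max\{d,k\}$ and $0\leq n'\leq d/2$. Divide $\Omega$ into $M=m^{n'}$ boxes $\Omega_\iota$ by cutting each of the first $n'$ coordinates into $m$ equal parts. For each $\iota$ and $\sigma=\pm1$ there is a finitely supported law $\mathbb P_{\iota,\sigma}$ on $C_c^\infty(\Omega_\iota)$ with these properties.
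\begin{itemize}
\item[{\rm(i)}] For any signs $\sigma_\iota$, let $f=\sum_\iota f_\iota$ with independent $f_\iota\sim\mathbb P_{\iota,\sigma_\iota}$, and let $g=\sum_\iota\sigma_\iota\mathbf 1_{\Omega_\iota}$. Then $\|f\|_{C^k}\leq m^{C_2k}$, $\|u_f\|_{L^1}\leq1.1$ and $\E\|u_f-g\|_{L^1}\leq0.01$.
\item[{\rm(ii)}] Every randomized algorithm with at most $m^{c_1d}$ evaluations of $f_\iota\sim\mathbb P_{\iota,\sigma}$ has advantage at most $0.01$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $n=d-2-n'\geq d/3$. Each box $\Omega_\iota$ corresponds to $N=m^n$ cells, on which we place an independent copy of $\mathbb G_{\sigma_\iota}$. Only pairs of cells in the same box are considered, and their routes stay in that box. A route has at most $nm\leq m^2$ cells. The condition that a given cell lie in $R_{e,i}$, $i>n'$, fixes $n-1$ of the $2n$ free coordinates of $e$. So a cell lies on at most $nm^{n+1}\leq m^2N$ routes.

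Let $J$ be the least power of $m$ with $J\geq m^6D/\eta$. Give every pair an independent uniformly distributed lane, and obtain $E'$ by deleting all edges that conflict with another edge. By \eqref{eqn:K}, two distinct pairs are both edges with probability $(D/N)^2$. The expected number of deleted edges in a box is therefore at most
\begin{equation}\label{eqn:deleted}
N^2\cdot m^4N\cdot(D/N)^2/J\leq NDm^{-2}\eta.
\end{equation}
Choose $C_1$ so that $\epsilon_0\leq m^{-9}\eta/J$, and take $f$ and $\zeta$ from Proposition \ref{prop:embed}. By part (i) of that proposition, the restriction of $f$ to $\Omega_\iota$ depends only on the graph and the lanes in that box. This defines $\mathbb P_{\iota,\sigma}$ and gives the two norm bounds.

Let $\overline{\mathcal E}$ and $\overline{\mathcal S}$ be the averages of $\mathcal E$ and $\mathcal S$ over the boxes. For $\xi_v=U_{\sigma_\iota}(\tau_v)$, Proposition \ref{prop:chain}(iii) gives $\E\mathcal E'(\xi)\leq(D/J)m^{-9}\eta$. By Proposition \ref{prop:embed}(ii),
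\[
\E\big[\mathcal E'(\zeta)+\overline{\mathcal S}(\zeta)\big]\leq2(D/J)m^{-2}\eta.
\]
We multiply by $J/D\geq1$ and restore the deleted edges, using \eqref{eqn:deleted} and $|\zeta_v|\leq1$. This yields $\E[\overline{\mathcal E}(\zeta)+\overline{\mathcal S}(\zeta)]\leq Cm^{-2}\eta$. Proposition \ref{prop:graph}(i), Jensen's inequality and Proposition \ref{prop:embed}(iii) now give
\[
\E\|u_f-g\|_{L^1}\leq C(m^{-1}+m^{-2/p})\leq0.01.
\]

For (ii), reveal all lanes, which are independent of the graph. To evaluate $f$ on $Q_v\times I_j\times(0,1)$, query $\mu_v$ and all pairs with lane $j$ whose route contains $Q_v$. Unless exactly one of them is an edge, none belongs to $E'$. If exactly one is, query all pairs in conflict with it. This takes one mark query and at most $2m^4N$ pair queries. So Proposition \ref{prop:graph}(ii) applies, with $c_1=c_0/6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
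Apply Lemma \ref{lem:hard} with $n'=0$. For an algorithm with at most $m^{c_1d}$ evaluations, the outputs for the two signs can be coupled to agree with probability at least $0.99$. Hence $\E|\widehat I-\sigma|\geq0.99$ for one of the signs. By Lemma \ref{lem:hard}(i), some $f$ in the support of the corresponding law satisfies
\begin{equation}\label{eqn:fail}
\E\Big|\widehat I-\int_\Omega u_f\,{\rm d}x\Big|\geq0.98.
\end{equation}
The choice $m=d$ proves (ii).

For (i), let $C_3=1+C_2/(p-1)$ and $\varepsilon\leq(dk)^{-C_3k}$, and set
\begin{equation}\label{eqn:m}
m=\lfloor\varepsilon^{-1/(C_3k)}\rfloor\geq dk,\qquad\lambda=m^{-C_2k/(p-1)}\geq m\varepsilon.
\end{equation}
The source $m^{-C_2k}f$ belongs to $\mathcal F_{d,k}$ and has the solution $\lambda u_f$. An algorithm with error $\varepsilon$ on $\mathcal F_{d,k}$ thus gives one with error at most $1/m$ on the sources of Lemma \ref{lem:hard}. By \eqref{eqn:fail}, it needs more than $m^{c_1d}\geq\varepsilon^{-cd/k}$ evaluations.

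For the upper bound, read $f$ on the grid of mesh $1/K$, with $K\geq k$, and return the mean of $u_{\tilde f}$ for some $\tilde f\in\mathcal F_{d,k}$ with the same values. The difference $g=f-\tilde f$ vanishes on the grid. A finite difference of order $\alpha$ is a weighted average of $\partial^\alpha g$, so for $|\alpha|<k$ this derivative has a zero in every grid-aligned cube of side $k/K$. Hence $\|\partial^\alpha g\|_{L^\infty}\leq(dk/K)\max_i\|\partial_i\partial^\alpha g\|_{L^\infty}$, and $\|g\|_{L^\infty}\leq2(dk/K)^k$. We write the sources in divergence form by integrating in $x_1$. By \eqref{eqn:stab}, the error is at most $\varepsilon$ for $K=\lceil Cdk\,\varepsilon^{-\max\{1,p-1\}/k}\rceil$. In the stated range, $(K+1)^d\leq\varepsilon^{-Cd/k}$.

If $p=2$, then $\int u_f=\int fu_1$, and $0\leq u_1\leq x_1(1-x_1)/2\leq1$. Plain Monte Carlo integration with $q$ points has error at most $q^{-1/2}$.
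\end{proof}

\subsection{Proof of Theorem \ref{thm:net}}
To handle weights that depend on $f$, we test a network at many independent points. This is the multi-instance method for algorithms with advice, see, e.g., \cite{CGLQ}.

\begin{proof}
(i) Take $m$ and $\lambda$ from \eqref{eqn:m}, $n'=\lfloor d/2\rfloor$, and $S=\lfloor m^{c_2d}\rfloor$ with $c_2=\min\{c_1,1/20\}$. For large $d$ we have $S\geq m^2$ and $S\geq\varepsilon^{-cd/k}$. Smaller networks can be padded to size $S$. Draw independent uniform signs $\sigma_\iota$, take $f$ and $g$ as in Lemma \ref{lem:hard}, and let $\hat f=m^{-C_2k}f\in\mathcal F_{d,k}$.

An $\hat f$-network of size $S$ has at most $S^3$ coefficients, and all its neurons are bounded by $(S2^S)^S\leq2^{2S^2}$. Round the coefficients to multiples of $2^{-7S^2}$. If the earlier neurons change by at most $z$, the next one changes by at most $S^2(2^Sz+2^{-5S^2})$. So the output changes by at most $2^{-S^2}\leq\lambda/8$. The rounded networks have at most $2^{S^6}$ descriptions, and this list does not depend on $f$.

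Fix one description, and let $Z$ be the measure of the set of points at which its output has the same sign as $g$. Put $R=3S^6+6$. Then $\E Z^R$ is the probability that the sign is correct at $R$ independent uniform points. We process these points in turn. After each one, we reveal $(\sigma_\iota,f_\iota)$ for its box and for all boxes in which the network evaluated the source. At most $R(S+1)\leq M/100$ boxes are ever revealed, and the others keep their independent prior laws.

Each new point therefore lies in an unrevealed box with conditional probability at least $0.99$. In that case, even given the data of all other boxes, Lemma \ref{lem:hard}(ii) bounds the probability of a correct sign by $0.505$. Hence
\[
\E Z^R\leq0.52^R,\qquad\mathbb P(Z\geq0.7)\leq(3/4)^R\leq2^{-S^6-2}.
\]
With probability at least $3/4$, all descriptions thus have $Z<0.7$. With probability at least $4/5$, we have $\|u_f-g\|_{L^1}\leq0.05$. Fix an outcome in both events. Every rounded network is at $L^1$ distance at least $0.3\lambda$ from $\lambda g$, and so at least $\lambda/4$ from $u_{\hat f}=\lambda u_f$. Every $\hat f$-network of size $S$ therefore has error at least $\lambda/8>\varepsilon$.

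(ii) Let $f^{\rm odd}$ be the extension of $f$ that is odd and $2$-periodic in each variable. With a standard Gaussian vector $Z$, we have $u_f(x)=\int_0^\infty\E f^{\rm odd}(x+\sqrt{2t}Z)\,{\rm d}t$. Truncation at $T=\log(2/\varepsilon)$ causes an $L^2$ error of at most $e^{-\pi^2T}\leq\varepsilon/3$. Sampling $(t,Z)$ shows that for $K=\lceil9T^2\varepsilon^{-2}\rceil$ there are shifts $z_1,\ldots,z_K\in[0,2)^d$ such that $\frac TK\sum_if^{\rm odd}(x+z_i)$ is within $2\varepsilon/3$ of $u_f$ in $L^2$.

On $[0,3)^d$, the function $f^{\rm odd}$ is obtained by folding each coordinate piecewise linearly into $[0,1]$, applying $f$, and multiplying by $d$ signs. The $i$th sign jumps where the $i$th coordinate equals $1$ or $2$. Replace the jumps by ramps of width $\varepsilon/(12dT)$, and multiply by means of $(a,s)\mapsto|a+s|-1$. This map sends $[-1,1]^2$ into $[-1,1]$ and equals $as$ for $s=\pm1$. The additional $L^1$ error is at most $\varepsilon/3$. The resulting network has $O(dK)$ neurons and coefficients of size $O(dT/\varepsilon)$.
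\end{proof}

\section{Conclusion}
We have shown that, for sources given through their values, random sampling does not break the curse of dimensionality for the $p$-Laplace equation unless $p=2$. For large $d$ and $\varepsilon\leq(dk)^{-Ck}$, computing the mean of the solution requires $\varepsilon^{-\Theta(d/k)}$ evaluations in the worst case, and the lower bound also holds for the size of the networks in Definition \ref{def:net}. Polynomial guarantees for solvers of monotone problems in $W^{1,p}$ must therefore rely on more than a fixed order of smoothness of the data. Three questions remain open: the exact constant in the exponent, especially as $p\to2$; whether a source that is itself a small network can have a solution that no small network approximates; and which natural classes of sources make the problem tractable.

\end{document}
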